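\documentclass[11pt,draftclsnofoot,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\expt}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\IE}{\mathcal{I}_E}

\begin{document}
\title{A Short Convergence Proof for Federated Learning with Uplink or Downlink Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantization lowers the communication cost of federated learning, but it perturbs the model in every round. Zheng, Shen and Chen showed that \textsc{FedAvg} still converges at rate $\mathcal{O}(1/T)$, with non-i.i.d.\ data and partial participation, if weights are sent with logarithmically many bits or weight differentials with a fixed number of bits. We give a short, self-contained proof. We track the mean squared error of the models that the clients hold. After one step, the error is a sum of four orthogonal vectors: one contracts, and the other three are the noises of the gradients, the sampling and the quantizer. This removes the descent lemma on which earlier proofs rest. The same argument proves the three uplink and downlink theorems, with their original learning rates and quantization levels. It also improves their constants and eliminates the heterogeneity term $6L\Gamma$.
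\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL), clients train a shared model by alternating local stochastic gradient descent (SGD) with averaging at a server \cite{mcmahan}. Over a wireless link, the exchanged models have to be quantized. Zheng, Shen and Chen \cite{zheng} gave quantization levels that preserve the $\mathcal{O}(1/T)$ rate of \textsc{FedAvg}. Their Theorem~1 covers uploaded weights, and their Theorems~2 and~3 carry the bound over to uploaded weight differentials and to the downlink.

The proofs in \cite{zheng} use three virtual sequences and seven lemmas, and the downlink needs a separate analysis in four cases. The hardest step is quoted from \cite{li}. It is a descent lemma for the \emph{error of the average} of the local models. Such a lemma takes work because the average does not follow a gradient step: each client evaluates a different gradient at a different point.

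We track the \emph{average of the squared errors} instead. Let $\cT_k$ be the exact gradient step of client $k$, with learning rate $\eta$. It is a contraction with factor $1-\eta\mu$. The optimum $\w^*$ need not be fixed by any $\cT_k$, but it is fixed by their average. Hence, for arbitrary local models $\w^1,\dots,\w^N$,
\begin{equation}
\label{eqn:idea}
\Big\|\frac1N\sum_{k}\cT_k(\w^k)-\w^*\Big\|^2
=\Big\|\frac1N\sum_{k}\big(\cT_k(\w^k)-\cT_k(\w^*)\big)\Big\|^2
\le\frac{(1-\eta\mu)^2}{N}\sum_{k}\big\|\w^k-\w^*\big\|^2 .
\end{equation}
This line replaces the descent lemma, and what remains is to add up variances. The paper contributes the following.

\begin{enumerate}
\item We prove Theorem~1 of \cite{zheng} from \eqref{eqn:idea} and one orthogonal decomposition. A step without communication is treated as sampling a single client, so the decomposition applies to every step. The only lemmas are three textbook facts, whose short proofs are included.
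\item The quantizer enters only through its variance. Theorems~2 and~3 of \cite{zheng} therefore take a few lines each, and the downlink needs no case analysis.
\item The bounds become stronger. The term $6L\Gamma$ disappears, and the rest of the constant $D$ of \cite{zheng} decreases. The bounds hold whether time is counted in SGD steps or in rounds.
\end{enumerate}

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:mod} sets up the model. Sections~\ref{sec:ul} and~\ref{sec:dl} state the uplink and downlink results, and Section~\ref{sec:conc} concludes. The Appendices contain the proofs.

\section{Related Works}
\label{sec:related}

The standard analysis of local SGD follows a virtual averaged iterate, as in Stich \cite{stich}. Li \emph{et al.} \cite{li} extended it to non-i.i.d.\ data and partial participation, and it was then applied to quantized \cite{zheng} and noisy \cite{wei} links. The simplest versions of the descent lemma that we know are those of \cite{khaled,koloskova,qu}, which already avoid $\Gamma$. Such a proof expands the squared error of the average and bounds the cross term by function values. It then bounds the squared mean gradient by the optimality gap and the client drift, and restricts the learning rate so that the function values cancel. None of these steps occurs here. Our one analytic fact, Lemma~\ref{lem:contract}, is a form of the smoothness inequality that those proofs also use. We do keep three routine ingredients from \cite{stich,li}: the drift estimate \eqref{eqn:drift}, the use of the sampling variance, and the form of the final induction. The quantizer variances are computed as in \cite{zheng}.

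The closest idea is the fixed-point view of FL. Chraibi \emph{et al.} \cite{chraibi} combine a contraction with a bias--variance split for compressed iterates, when all clients communicate after every step. Malinovsky \emph{et al.} \cite{malinovsky} write the optimum as the fixed point of an average of local contractions and allow local steps. For periodic communication and a constant learning rate, they prove convergence to a different point and then bound its distance from the optimum; see also Mangold \emph{et al.} \cite{mangold}. For random communication times, \cite{malinovsky} uses a Lyapunov function that adds a small multiple of the spread of the local models to the squared error of their average. Ours is the same sum with weight one, which is the quantity on the right of \eqref{eqn:idea}. Thus the ingredients are known. What is new, as far as we know, is that this choice closes the recursion directly at $\w^*$ and yields the theorems of \cite{zheng} with their constants.

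\section{System Model}
\label{sec:mod}

We work in the setting of the analysis in \cite{zheng}. There are $N$ clients with datasets of equal size and differentiable losses $F_k:\mathbb{R}^d\to\mathbb{R}$. The objective $F=\frac1N\sum_kF_k$ has minimizer $\w^*$ and minimum $F^*$. Let $\Gamma=F^*-\frac1N\sum_k\min F_k$, which is nonnegative. The index $t$ counts SGD steps, and communication takes place at the times $\IE=\{E,2E,\dots\}$. All clients start from $\w_0^k=\w_0$. Step $t\ge0$ runs as follows.

\begin{enumerate}
\item \textbf{Local computation.} Client $k$ computes $\vect{v}_{t+1}^k=\w_t^k-\eta_t\vect{g}_t^k$. Given the past, the mini-batch gradients $\vect{g}_t^k$ are independent with means $\nabla F_k(\w_t^k)$. If $t+1\notin\IE$, then $\w_{t+1}^k=\vect{v}_{t+1}^k$ and the step ends.
\item \textbf{Uplink communication and aggregation.} If $t+1\in\IE$, a set $\cS_{t+1}$ of $K$ clients is drawn uniformly, independently of everything so far. From their uploads the server forms the global model $\w_{t+1}$. Without quantization, this is $\frac1K\sum_{k\in\cS_{t+1}}\vect{v}_{t+1}^k$.
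\item \textbf{Downlink communication.} Every client sets $\w_{t+1}^k$ to the broadcast model. Without quantization, this is $\w_{t+1}$.
\end{enumerate}

In practice the $K$ clients are chosen at the start of the round, and the others stay idle. Letting all clients compute and choosing afterwards is a standard device that leaves the law of the global models unchanged \cite{li,wang}.

\section{Uplink Communication}
\label{sec:ul}

\subsection{Quantization}
\label{ssec:quant}

A quantizer $Q$ with \emph{range} $R$ and \emph{level} $B>0$ uses a grid that covers $[-R,R]$ with gaps of at most $2R/(2^B-1)$. It applies stochastic rounding \cite{gupta} to each coordinate, with fresh randomness: a number $x$ between adjacent grid points $\alpha<\beta$ becomes $\beta$ with probability $(x-\alpha)/(\beta-\alpha)$, and $\alpha$ otherwise. Rounding with the gain $G=2^{B-1}/R$ of \cite{zheng} is an example, with the multiples of $1/G$ as the grid. Another is the grid of $2^{\lceil B\rceil}$ equally spaced points from $-R$ to $R$. If $R=0$, we set $Q(\vect{0})=\vect{0}$.

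The proof of \cite[Lemma~5]{zheng} also takes the grid to cover the whole range. An example after Theorem~\ref{thm:1} shows that this cannot be dropped.

\subsection{Convergence Analysis for \textsc{FedAvg} with Uplink Quantization}

The assumptions are those of \cite{zheng}. They are needed for all clients and for times up to the horizon $T$.

\begin{assumption}
\label{as:F}
Each $F_k$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$: for all $\vect{x},\vect{z}$,
\[
\frac{\mu}{2}\norm{\vect{z}-\vect{x}}^2\le F_k(\vect{z})-F_k(\vect{x})-\dotp{\nabla F_k(\vect{x})}{\vect{z}-\vect{x}}\le\frac{L}{2}\norm{\vect{z}-\vect{x}}^2 .
\]
Moreover, $\expt\|\vect{g}_t^k-\nabla F_k(\w_t^k)\|^2\le\sigma_k^2$ and $\expt\|\vect{g}_t^k\|^2\le H^2$.
\end{assumption}

\begin{assumption}
\label{as:M}
The local weights satisfy $\|\vect{v}_t^k\|_\infty\le M$ for $t\in\IE$.
\end{assumption}

Throughout, we set
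\[
\kappa=\frac{L}{\mu},\qquad \gamma=\max\{8\kappa,E\},\qquad \eta_t=\frac{2}{\mu s_t}.
\]
Time is counted in SGD steps in the proofs of \cite{zheng}, which corresponds to $s_t=\gamma+t$. It is counted in rounds in the system model of that paper, which corresponds to $s_t=\gamma+\lfloor t/E\rfloor$. Everything below holds for either choice. To state the improved constants, let $\rho_n=\frac{N-n}{n(N-1)}$ (read as $0$ if $N=1$) and
\begin{equation}
\label{eqn:C}
C(q)=\sum_{k=1}^N\frac{\sigma_k^2}{N^2}+\max\big\{4(E-1)^2H^2,\ 4\rho_KE^2H^2+q\big\}.
\end{equation}

\subsubsection{Analysis for weight transmission}
The server forms $\w_t=\frac1K\sum_{k\in\cS_t}Q(\vect{v}_t^k)$ and broadcasts it exactly.

\begin{theorem}
\label{thm:1}
Let Assumptions~\ref{as:F} and~\ref{as:M} hold. At time $t\in\IE$, quantize the uploaded weights with range $M$ and level $B_t=\log_2[\mu(s_t-1)/2+1]$. Then, for $T\in\IE$,
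\begin{equation}
\label{eqn:bound}
\expt[F(\w_T)]-F^*\le\frac{2\kappa}{s_T}\left[\frac{D}{\mu}+\Big(2L+\frac{E\mu}{4}\Big)\norm{\w_0-\w^*}^2\right],
\end{equation}
where
\begin{equation}
\label{eqn:D}
D=\sum_{k=1}^N\frac{\sigma_k^2}{N^2}+6L\Gamma+8(E-1)^2H^2+\frac{N-K}{N-1}\frac4KE^2H^2+\frac{dM^2}{K}.
\end{equation}
In fact, $D$ can be lowered to $\frac12C(dM^2/K)$.
\end{theorem}

Eqns.~\eqref{eqn:bound} and~\eqref{eqn:D} are Theorem~1 of \cite{zheng}. The proof is in Appendix~\ref{app:1}.

\mypara{Why the grid must cover the range.}
The practical design in \cite[Sec.~IV-B]{zheng} includes a limiter that deletes the grid point $+M$. The analysis there does not model it, and \eqref{eqn:bound} can fail when it is active. Take $d=N=K=E=M=\mu=L=1$ and $F(w)=\frac12(w-\frac32)^2$, with exact gradients and $w_0=0$. Whether or not $B_t$ is rounded up, the limiter forces $-1\le w_t\le1-\frac{2}{t+9}$. Hence $-1\le v_{t+1}\le1-\frac{3}{2(t+9)}+\frac{1}{t+8}\le1$. Both assumptions hold, with $H=\frac52$, yet $F(w_T)-F^*\ge\frac18$ for all $T$.

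\subsubsection{Analysis for weight differential transmission}
Now client $k$ quantizes $\vect{d}_t^k=\vect{v}_t^k-\w_{t-E}$. The server forms $\w_t=\w_{t-E}+\frac1K\sum_{k\in\cS_t}Q(\vect{d}_t^k)$ and broadcasts it exactly. The range is $\|\vect{d}_t^k\|_\infty$, as in \cite[Lemma~7]{zheng}.

\begin{theorem}
\label{thm:2}
Let Assumption~\ref{as:F} hold, and quantize the differentials at a fixed level $B$. Then \eqref{eqn:bound} holds with the last term of \eqref{eqn:D} replaced by
\[
q=\frac{4dE^2H^2}{K(2^B-1)^2}.
\]
In fact, $D$ can be lowered to $\frac12C(q)$.
\end{theorem}

The first claim is Theorem~2 of \cite{zheng}. The proof is in Appendix~\ref{app:2}.

\section{Downlink Communication}
\label{sec:dl}

Here the uplink is exact, so $\w_t=\frac1K\sum_{k\in\cS_t}\vect{v}_t^k$. The server broadcasts one quantized copy, and $\w_t^k=Q(\w_t)$ for all $k$.

\begin{theorem}
\label{thm:3}
Let Assumptions~\ref{as:F} and~\ref{as:M} hold. At time $t\in\IE$, quantize the broadcast with range $M$ and level $B_t=\log_2\big(1+\sqrt{1-\eta_t\mu}/\eta_t\big)$. Then \eqref{eqn:bound} holds with the last term of \eqref{eqn:D} replaced by $dM^2$. In fact, $D$ can be lowered to $\frac12C(\frac43dM^2)$.
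\end{theorem}

The first claim is Theorem~3 of \cite{zheng}. The proof, in Appendix~\ref{app:3}, reuses the uplink recursion. This is possible because we measure the error at the clients, where it does not matter which link added the noise.

\section{Conclusions}
\label{sec:conc}

The three convergence theorems of \cite{zheng} follow from one recursion for the mean squared error of the local models. The recursion uses two properties of the losses: each local gradient step is a contraction, and the average of these steps fixes the optimum. Client drift, partial participation and quantization then appear only as variances.

\appendices

\section{Proof of Theorem~\ref{thm:1}}
\label{app:1}

\subsection{Notations}

The quantity we track is
\[
\Psi_t=\frac1N\sum_{k=1}^N\expt\big\|\w_t^k-\w^*\big\|^2 .
\]
For $t+1\in\IE$, write the broadcast model as $\frac1K\sum_{k\in\cS_{t+1}}\vect{v}_{t+1}^k+\vect{e}_{t+1}$, so that $\vect{e}_{t+1}$ is the quantization error. At other times, put $\vect{e}_{t+1}=\vect{0}$. Let $\expt_{SR}$ denote expectation over the current rounding, given everything before it.

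Both choices of $s_t$ satisfy $s_0=\gamma\ge\max\{8,E\}$ and $s_t\le s_{t+1}\le s_t+1$, with $s_{t+1}=s_t+1$ when $t+1\in\IE$. For $t-E\le\tau\le t$ we get $s_t\le s_\tau+E\le2s_\tau$, that is, $\eta_\tau\le2\eta_t$. Also, $\gamma\ge8\kappa$ gives $\eta_t\le\frac1{4L}$.

\subsection{Lemmas}

We use three standard facts, none of which concerns FL (see \cite[Sec.~2.1]{nesterov} for the first and \cite[Ch.~2]{cochran} for the second). They are proved in Appendix~\ref{app:deferred}.

\begin{lemma}[Gradient steps contract]
\label{lem:contract}
For $0<\eta<1/L$, the map $\vect{x}\mapsto\vect{x}-\eta\nabla F_k(\vect{x})$ is $(1-\eta\mu)$-Lipschitz.
\end{lemma}

\begin{lemma}[Sampling]
\label{lem:sample}
Let $\vect{x}_1,\dots,\vect{x}_N,\vect{y}\in\mathbb{R}^d$, and let $\cA$ be a uniformly random set of $n$ indices. Then $\vect{c}=\frac1n\sum_{k\in\cA}\vect{x}_k-\frac1N\sum_k\vect{x}_k$ has mean zero, and $\expt\norm{\vect{c}}^2\le\frac{\rho_n}{N}\sum_k\norm{\vect{x}_k-\vect{y}}^2$.
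\end{lemma}

\begin{lemma}[Rounding]
\label{lem:round}
If $Q$ has range $R\ge\norm{\vect{x}}_\infty$ and level $B$, then $\expt_{SR}[Q(\vect{x})]=\vect{x}$ and $\expt_{SR}\norm{Q(\vect{x})-\vect{x}}^2\le dR^2/(2^B-1)^2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:1}}
\label{app:main}

For $t+1\in\IE$ we have $2^{B_{t+1}}-1=1/\eta_t$, and $\vect{e}_{t+1}$ is the average of $K$ conditionally independent rounding errors. By Lemma~\ref{lem:round},
\begin{equation}
\label{eqn:Q}
\expt_{SR}[\vect{e}_{t+1}]=\vect{0},\qquad \expt\norm{\vect{e}_{t+1}}^2\le q\,\eta_t^2,
\end{equation}
with $q=dM^2/K$. The derivation of \eqref{eqn:rate} below uses nothing else about the quantizer.

\mypara{One step.}
If $t+1\in\IE$, let $\cA=\cS_{t+1}$. Otherwise, let $\cA$ consist of one client, drawn uniformly and independently of the algorithm. In both cases,
\[
\Psi_{t+1}=\expt\Big\|\frac1{|\cA|}\sum_{k\in\cA}\vect{v}_{t+1}^k+\vect{e}_{t+1}-\w^*\Big\|^2 .
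\]
Put $\cT_k(\vect{x})=\vect{x}-\eta_t\nabla F_k(\vect{x})$. Since $\nabla F(\w^*)=\vect{0}$, we have $\w^*=\frac1N\sum_k\cT_k(\w^*)$. The vector inside the norm is therefore $\vect{a}+\vect{b}+\vect{c}+\vect{e}_{t+1}$, where
\begin{gather*}
\vect{a}=\frac1N\sum_{k=1}^N\big(\cT_k(\w_t^k)-\cT_k(\w^*)\big),\qquad
\vect{b}=\frac{\eta_t}{N}\sum_{k=1}^N\big(\nabla F_k(\w_t^k)-\vect{g}_t^k\big),\\
\vect{c}=\frac1{|\cA|}\sum_{k\in\cA}\vect{v}_{t+1}^k-\frac1N\sum_{k=1}^N\vect{v}_{t+1}^k .
\end{gather*}
Reveal in turn the past, the mini-batches, the set $\cA$ and the rounding. This determines $\vect{a},\vect{b},\vect{c},\vect{e}_{t+1}$ in that order, and each of the last three has mean zero given what precedes it. All cross terms vanish, so
\begin{equation}
\label{eqn:pyth}
\Psi_{t+1}=\expt\norm{\vect{a}}^2+\expt\norm{\vect{b}}^2+\expt\norm{\vect{c}}^2+\expt\norm{\vect{e}_{t+1}}^2 .
\end{equation}

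Jensen's inequality and Lemma~\ref{lem:contract} give $\expt\norm{\vect{a}}^2\le(1-\eta_t\mu)^2\Psi_t$. Conditional independence of the gradients gives $\expt\norm{\vect{b}}^2\le\eta_t^2\sum_k\sigma_k^2/N^2$. For $\vect{c}$, suppose step $t$ is the $m$th of its round, and let $\vect{y}$ be the model from which all clients began that round. By the Cauchy--Schwarz inequality and $\eta_\tau\le2\eta_t$,
\begin{equation}
\label{eqn:drift}
\expt\big\|\vect{v}_{t+1}^k-\vect{y}\big\|^2=\expt\Big\|\sum_{\tau=t+1-m}^{t}\eta_\tau\vect{g}_\tau^k\Big\|^2\le4m^2H^2\eta_t^2 .
\end{equation}
Lemma~\ref{lem:sample} then gives $\expt\norm{\vect{c}}^2\le4\rho_{|\cA|}m^2H^2\eta_t^2$. If $t+1\in\IE$, then $|\cA|=K$ and $m=E$. Otherwise $\rho_{|\cA|}=\rho_1\le1$, $m\le E-1$ and $\vect{e}_{t+1}=\vect{0}$. These are the two entries of the maximum in \eqref{eqn:C}, so
\begin{equation}
\label{eqn:rec}
\Psi_{t+1}\le(1-\eta_t\mu)^2\Psi_t+\eta_t^2\,C(q).
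\end{equation}

\mypara{Induction.}
We claim that
\begin{equation}
\label{eqn:rate}
\Psi_t\le\frac{\nu}{s_t},\qquad\text{where}\quad \nu=\frac{2C(q)}{\mu^2}+\gamma\norm{\w_0-\w^*}^2 .
\end{equation}
This holds at $t=0$. Assume it at $t$, and write $s=s_t\ge8$. Then $(1-\eta_t\mu)^2=(1-2/s)^2\le1-3/s$ and $\eta_t^2C(q)\le2\nu/s^2$. By \eqref{eqn:rec},
\[
\Psi_{t+1}\le\frac{(s-3)\nu+2\nu}{s^2}=\frac{(s-1)\nu}{s^2}\le\frac{\nu}{s+1}\le\frac{\nu}{s_{t+1}} .
\]

At $T\in\IE$ every client holds $\w_T$, so $\expt\norm{\w_T-\w^*}^2=\Psi_T$. Smoothness of $F$ at $\w^*$ yields
\begin{equation}
\label{eqn:final}
\expt[F(\w_T)]-F^*\le\frac L2\Psi_T\le\frac{2\kappa}{s_T}\left[\frac{C(q)}{2\mu}+\frac{\gamma\mu}{4}\norm{\w_0-\w^*}^2\right].
\end{equation}
Finally, $\gamma\mu/4\le(8\kappa+E)\mu/4=2L+E\mu/4$, and $\frac12C(q)\le D$ because $\Gamma\ge0$. \hfill$\blacksquare$

\subsection{Deferred proofs of lemmas}
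\label{app:deferred}

\mypara{Proof of Lemma~\ref{lem:contract}.}
The map is the gradient of $\phi=\frac12\norm{\cdot}^2-\eta F_k$. With $\lambda=1-\eta\mu>0$, Assumption~\ref{as:F} gives
\[
0\le\phi(\vect{z})-\phi(\vect{x})-\dotp{\nabla\phi(\vect{x})}{\vect{z}-\vect{x}}\le\tfrac\lambda2\norm{\vect{z}-\vect{x}}^2\qquad\text{for all }\vect{x},\vect{z}.
\]
Fix $\vect{x},\vect{y}$, and let $\psi(\vect{z})=\phi(\vect{z})-\phi(\vect{y})-\dotp{\nabla\phi(\vect{y})}{\vect{z}-\vect{y}}$. This function differs from $\phi$ by an affine one, so it obeys the same inequalities. With $\vect{p}=\nabla\psi(\vect{x})=\nabla\phi(\vect{x})-\nabla\phi(\vect{y})$,
\[
0\le\psi(\vect{x}-\vect{p}/\lambda)\le\psi(\vect{x})-\frac{\norm{\vect{p}}^2}{2\lambda}\le\frac\lambda2\norm{\vect{x}-\vect{y}}^2-\frac{\norm{\vect{p}}^2}{2\lambda}.
\]
Hence $\norm{\vect{p}}\le\lambda\norm{\vect{x}-\vect{y}}$. \hfill$\blacksquare$

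\mypara{Proof of Lemma~\ref{lem:sample}.}
The case $N=1$ is trivial. Otherwise, translate all the vectors so that $\sum_k\vect{x}_k=\vect{0}$. Then $\sum_{i\ne j}\dotp{\vect{x}_i}{\vect{x}_j}=-\sum_k\norm{\vect{x}_k}^2$. An index lies in $\cA$ with probability $\frac nN$, and a pair does with probability $\frac{n(n-1)}{N(N-1)}$. So $\expt[\vect{c}]=\vect{0}$ and
\[
\expt\norm{\vect{c}}^2=\frac1{n^2}\Big(\frac nN-\frac{n(n-1)}{N(N-1)}\Big)\sum_k\norm{\vect{x}_k}^2=\frac{\rho_n}{N}\sum_k\norm{\vect{x}_k}^2 .
\]
To finish, note that $\sum_k\norm{\vect{x}_k-\vect{y}}^2=\sum_k\norm{\vect{x}_k}^2+N\norm{\vect{y}}^2$. \hfill$\blacksquare$

\mypara{Proof of Lemma~\ref{lem:round}.}
A coordinate $x$ between adjacent grid points $\alpha<\beta$ is rounded with mean $x$ and variance $(x-\alpha)(\beta-x)\le(\beta-\alpha)^2/4\le R^2/(2^B-1)^2$. Sum over the $d$ coordinates. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:2}}
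\label{app:2}

For $t+1\in\IE$, the error $\vect{e}_{t+1}=\frac1K\sum_{k\in\cS_{t+1}}\big(Q(\vect{d}_{t+1}^k)-\vect{d}_{t+1}^k\big)$ is again an average of conditionally independent, centered terms. The set $\cS_{t+1}$ is independent of the differentials. Lemma~\ref{lem:round}, the inequality $\norm{\cdot}_\infty\le\norm{\cdot}$ and \eqref{eqn:drift} with $m=E$ give
\[
\expt\norm{\vect{e}_{t+1}}^2\le\frac{d}{K^2(2^B-1)^2}\cdot\frac KN\sum_{k=1}^N\expt\big\|\vect{d}_{t+1}^k\big\|^2\le\frac{4dE^2H^2}{K(2^B-1)^2}\,\eta_t^2 .
\]
So \eqref{eqn:Q} holds with the stated $q$, and the rest of Appendix~\ref{app:main} applies unchanged. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:3}}
\label{app:3}

For $t+1\in\IE$ we have $\vect{e}_{t+1}=Q(\w_{t+1})-\w_{t+1}$, and $\norm{\w_{t+1}}_\infty\le M$ by Assumption~\ref{as:M}. By Lemma~\ref{lem:round} and $\eta_{t+1}\mu\le\frac14$, this error is conditionally centered and
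\[
\expt\norm{\vect{e}_{t+1}}^2\le\frac{dM^2\eta_{t+1}^2}{1-\eta_{t+1}\mu}\le\frac43dM^2\eta_t^2 .
\]
So \eqref{eqn:Q}, and hence \eqref{eqn:rate}, holds with $q=\frac43dM^2$. Because $\vect{e}_T$ is conditionally centered, the model at the server satisfies $\expt\norm{\w_T-\w^*}^2=\Psi_T-\expt\norm{\vect{e}_T}^2\le\Psi_T$. This gives \eqref{eqn:final}, and $\frac12C(q)\le D$ since $q/2\le dM^2$. \hfill$\blacksquare$

As in the proof in \cite{zheng}, the initial model is sent exactly. The theorem also holds if $\norm{\w_0}_\infty\le M$ and $\w_0$ is quantized at level $B_0$. Only the base of the induction changes, and there $\gamma\Psi_0\le\gamma\norm{\w_0-\w^*}^2+4q/(\gamma\mu^2)\le\nu$.

\end{document}
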